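# Quantifying Reproducibility When the Dependence Among Measurements Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reproducible Sign Rate (RSR) is the expected fraction of an experiment's discoveries whose direction is confirmed by a replicate. Existing confidence intervals for it require independent subexperiments or a known bound on their dependence. We show that two replicates can supply such a bound themselves. We construct an interval with finite-sample coverage whenever the validation z-scores are jointly log-concave, whatever their dependence. If the experiment happens to contain $m$ independent subexperiments of comparable size, the width is of order $m^{-1/4}$. The subexperiments need not be identified. This exponent is optimal, even when the data are in fact independent and Gaussian. When the z-scores include Gaussian sampling noise and a fixed fraction of hypotheses is rejected, a third replicate restores the rate $m^{-1/2}$. The two-replicate interval rests on two dimension-free inequalities. The first bounds a Poincaré constant from one evaluation of a strongly convex function. The second extends the Poincaré inequality to counts of signs.

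## 1 Introduction

A cell-perturbation screen measures millions of effects, but it is usually run only two or three times. Each run has its own batch effects, which can move many measurements at once. The precision of any summary of the screen depends on how many measurements move together, and this is rarely known.

Loper et al. [2022] summarize a screen by its Reproducible Sign Rate. A training replicate proposes a sign for each discovery, and the RSR is the expected fraction of these signs that a validation replicate confirms. Under a mild validity condition, a high RSR implies that few signs are wrong. To estimate the RSR, they divide the screen into independent subexperiments and apply Hoeffding's inequality. They also give bounds for dependent subexperiments, in terms of a largest correlation or a $\chi^2$ divergence. They report that these quantities could not be reliably inferred, so their case studies assume independence. Loper and Regier [2024] obtain the optimal Chernoff bound and a simultaneous version, again for known independent subexperiments.

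This leaves open whether the experiment itself can show that its dependence is weak. Two replicates provide only one observed agreement rate, and their sample covariance matrix has rank one.

We show that it can, provided the measurements have a log-concave joint law. This nonparametric class contains every Gaussian law and every linear factor model with independent log-concave factors and noise. The number and strength of the factors are unrestricted. We compute one number from the two replicates, which we call the *witness*. A small witness is evidence that the selected measurements have a small Poincaré constant (Section 2.1). A small Poincaré constant forces their sign count to concentrate (Section 2.2). Together these facts give a confidence interval for the RSR and control of the Type S error proportion (Section 2.3). We then show that the rate of this interval cannot be improved (Section 3), and that a third replicate changes the answer (Section 4).

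The table lists the resulting widths when the experiment really consists of $m$ independent subexperiments of equal size, with bounded moments and a fixed fraction of hypotheses rejected.

| What the analyst assumes | Replicates | Width | Source |
|---|---|---|---|
| Known independent subexperiments | 2 | $m^{-1/2}$ | Loper et al. [2022] |
| Nothing | 2 | Does not shrink | Proposition 1 |
| Log-concavity, with or without Gaussian sampling noise | 2 | $m^{-1/4}$, optimal | Theorems 3 and 4 |
| Log-concavity with Gaussian sampling noise | 3 | $m^{-1/2}$ | Theorem 5 |

The effect of correlation on counts of Gaussian z-scores has been studied through Hermite expansions [Efron, 2010, Azriel and Schwartzman, 2015, Delattre and Roquain, 2016]. In that work the correlations are given, restricted by assumption, or estimated from many samples. Inference from a few independent groups [Ibragimov and Müller, 2010] needs at least two approximately normal copies of the statistic. Pillaud-Vivien et al. [2020] estimate Poincaré constants from large samples. Our aim of uniform coverage with data-dependent width follows Li [1989], who found a fourth-root rate for confidence balls around a mean vector. The use of a shape constraint to extract a scale from a single observation goes back to Abbott and Rosenblatt [1962]. Precedents in convex geometry are credited where they are used.

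## 2 The Reproducible Sign Rate under unknown dependence

Let $X,Y\in\mathbb R^n$ be independent vectors of z-scores from the training and validation replicates. Fix a threshold $t>0$. The rejected hypotheses form the set $S=\{i:|X_i|\ge t\}$, of size $T$.

**Definition 1** (Loper et al., 2022). The *Reproducible Sign Proportion* and the *Reproducible Sign Rate* are
$$\mathrm{RSP}=\frac1T\sum_{i\in S}\mathbf 1\{X_iY_i>0\},\qquad \mathrm{RSR}=\mathbb E[\mathrm{RSP}\mid X].$$
If $T=0$, both equal one and the intervals we construct are taken to be $\{1\}$.

Suppose the indices are divided into independent subexperiments $P_1,\dots,P_m$, with $a_j$ rejections in $P_j$. The Hoeffding interval then has width of order $\xi^{-1/2}$, where $\xi=T^2/\sum_j a_j^2$. We replace independence with a shape constraint.

**Definition 2.** A random vector is *log-concave* if it has a log-concave density on an affine subspace. The class $\mathcal L$ consists of the log-concave laws with $\mathrm{Var}(Y_i)\ge1$ for all $i$. The subclass $\mathcal G$ consists of the laws of $B+\varepsilon$, where $B$ is log-concave and $\varepsilon\sim\mathcal N(0,\Gamma)$ is independent of $B$, with $\Gamma_{ii}\ge1$ for all $i$.

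The variance condition says that batch effects can inflate the nominal variance of a z-score but cannot reduce it. Appendix B removes this condition at the cost of a logarithm.

**Definition 3.** The *Poincaré constant* $C_P(Y)$ is the least $C$ such that $\mathrm{Var}\,f(Y)\le C\,\mathbb E|\nabla f(Y)|^2$ for every continuously differentiable $f$.

We use $C_P$ to measure dependence. It equals $1$ for independent standard normal z-scores, and it equals $g$ if they come in independent blocks of $g$ identical copies. Thus $T/C_P$ acts as an effective number of subexperiments.

We write $y_S$ for the subvector indexed by $S$ and $\mathrm{sd}$ for standard deviation. The known results we use are stated as (A1)–(A7) in Appendix A.

### 2.1 A small witness implies a small Poincaré constant

A log-concave vector with a large Poincaré constant cannot keep a strongly convex function near any one value.

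**Theorem 1.** *Let $Y$ be log-concave in $\mathbb R^n$ and let $S$ be a fixed nonempty set of indices. Let $Q:\mathbb R^n\to\mathbb R$ be such that $Q(y)-|y_S|^2$ is convex. Then, for every $\eta\in(0,1)$,*
$$\mathbb P\left(C_P(Y_S)\le \frac{32\,|Q(Y)|}{\eta^2}\right)\ge1-\eta .$$

Bobkov [2007] bounded $C_P(Y)$ by a multiple of $\mathrm{sd}(|Y|^2)$, using the localization method of Kannan et al. [1995]. We use the same method. The differences are that a single realized value replaces the standard deviation, and that strong convexity is needed only in the coordinates of interest.

*Proof.* Fix $\delta>0$ and let $\beta=\mathbb P(|Q(Y)|<\delta)$. We show that
$$\beta^2\,C_P(Y_S)\le32\delta. \tag{1}$$
The theorem is trivial if $C_P(Y_S)=0$. Otherwise it follows by taking $\delta=\eta^2C_P(Y_S)/32$.

First suppose $Y$ has a smooth positive density. Let $A\subset\mathbb R^S$ be a Borel set with $u=\mathbb P(Y_S\in A)\in(0,1)$. By (A3), the law of $Y$ is a mixture of log-concave probability measures $\nu$, each supported on a line and satisfying $\nu(y_S\in A)=u$. Since $0<u<1$, the vector $y_S$ is not constant under $\nu$. We may therefore parametrize the line as $y_0+re$ with $|e_S|=1$, and $r$ has a log-concave density. Let $M_\nu$ be the supremum of this density.

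Put $q(r)=Q(y_0+re)$. Then $q(r)-r^2$ is convex, so $|q(r)-q(r')|\ge(r-r')^2$ whenever $r$ and $r'$ lie on the same side of the minimizer of $q$. The set $\{|q|<\delta\}$ thus has length at most $2\sqrt{2\delta}$, and
$$\nu(|Q|<\delta)\le\sqrt{8\delta}\,M_\nu .$$

Let $A^\epsilon$ be the $\epsilon$-neighborhood of $A$. Because $|e_S|=1$, the preimage of $A^\epsilon$ on the line contains the $\epsilon$-neighborhood of the preimage of $A$. By (A2),
$$\liminf_{\epsilon\downarrow0}\frac{\nu(y_S\in A^\epsilon)-u}{\epsilon}\ge M_\nu\min(u,1-u)\ge\frac{\nu(|Q|<\delta)}{\sqrt{8\delta}}\min(u,1-u).$$
Average over $\nu$ and apply Fatou's lemma. This shows that the Cheeger constant of $Y_S$ is at least $\beta/\sqrt{8\delta}$, and Cheeger's inequality gives (1).

In general, apply (1) to $Y+\epsilon G$, where $G$ is an independent standard normal vector. Since $Q$ is continuous, $\liminf_{\epsilon\downarrow0}\mathbb P(|Q(Y+\epsilon G)|<\delta)\ge\beta$. The Poincaré inequality passes to the limit for compactly supported test functions, and these suffice by (A1). □

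For example, condition on $X$ and take $Q(y)=|y|^2-|X|^2$. Then $32\,\big||Y|^2-|X|^2\big|/\eta^2$ is an upper confidence bound for $C_P(Y)$, computed from two samples in any dimension.

This choice collects noise from all $n$ coordinates, which is wasteful when few hypotheses are rejected. Restricting both norms to $S$ does not help, because selection inflates $|X_S|^2$. We need a statistic that is antisymmetric in the replicates, ignores small z-scores, and is still convex in $Y$.

**Definition 4.** Fix $t_0\in[0,t)$ and let $\kappa=3t^2/(t-t_0)^2$. Let $\chi(x)=1-3r^2+2r^3$, where $r$ is $(|x|-t_0)/(t-t_0)$ clipped to $[0,1]$. The *witness* is $Q=\sum_{i=1}^n k(X_i,Y_i)$, where
$$k(x,y)=(y^2-x^2)\big(1-\chi(x)\chi(y)\big)+\kappa\big[(|y|-t_0)_+^2-(|x|-t_0)_+^2\big].$$

**Lemma 1.** *We have $k(x,y)=-k(y,x)$, and $k(x,y)-y^2\mathbf 1\{|x|\ge t\}$ is convex in $y$. With $w(x)=x^2\mathbf 1\{|x|>t_0\}$,*
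$$|k(x,y)|\le(1+\kappa)\big(w(x)+w(y)\big),\qquad |\nabla k(x,y)|^2\le32\kappa^2\big(w(x)+w(y)\big).$$

*Proof.* Antisymmetry is immediate. The gradient of $k$ is locally Lipschitz, and for all but finitely many $y$,
$$\partial_y^2k=2\big(1-\chi(x)\chi(y)\big)-4y\chi(x)\chi'(y)-(y^2-x^2)\chi(x)\chi''(y)+2\kappa\mathbf 1\{|y|>t_0\}.$$
The first term is at least $2\cdot\mathbf 1\{|x|\ge t\}$. The second is nonnegative because $y\chi'(y)\le0$. The third vanishes unless $|x|<t$ and $t_0<|y|<t$. In that region its magnitude is at most $6t^2/(t-t_0)^2=2\kappa$, which the fourth term offsets. This proves convexity.

Let $z=\max(|x|,|y|)$. Both $k$ and $\nabla k$ vanish if $z\le t_0$. Otherwise $z^2\le w(x)+w(y)$ and $|k|\le(1+\kappa)z^2$. Since $|\chi'|\le 3/(2(t-t_0))$ and $\kappa\ge3$, each partial derivative has magnitude at most $(2+\kappa/2+2\kappa)z\le4\kappa z$. □

### 2.2 A small Poincaré constant implies concentrated sign counts

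The RSP is discontinuous, so the Poincaré inequality does not apply to it. Smoothing each indicator at scale $\epsilon$ gives a variance bound that diverges as $\epsilon\to0$. Under log-concavity this loss can be avoided.

**Theorem 2.** *Let $Y$ be log-concave in $\mathbb R^d$ with $\sigma_i=\mathrm{sd}(Y_i)>0$. For all real $a_i$ and $c_i$,*
$$\mathrm{Var}\left(\sum_{i=1}^d c_i\mathbf 1\{Y_i>a_i\}\right)\le65^2\,C_P(Y)\sum_{i=1}^d\frac{c_i^2}{\sigma_i^2}.$$

The derivative of an indicator is a measure on a hyperplane, so the main step is to control averages over hyperplanes. Write $\|\nabla v\|=(\mathbb E|\nabla v(Y)|^2)^{1/2}$.

**Lemma 2.** *Let $Y$ have a smooth positive log-concave density $f$ on $\mathbb R^d$. Let $p$ be the density of $Y_1$ and $M=\sup p$. For every $a\in\mathbb R$ and every locally Lipschitz $v$ with $\|\nabla v\|<\infty$,*
$$p(a)\,\big|\mathbb E[v(Y)\mid Y_1=a]-\mathbb Ev(Y)\big|\le64M\sqrt{C_P(Y)}\,\|\nabla v\|.$$

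The proof transports the slice $\{Y_1=a\}$ onto a parallel slice. The idea of bounding densities along a transport in order to control a dual Sobolev norm is due to Loeper [2006]. The additional step here is a dimension-free bound on the length of the transport.

*Proof.* **The transport.** Let $F$ be the distribution function of $Y_1$. After a reflection we may assume $u=F(a)\le1/2$. Put $b=F^{-1}((1+u)/2)$. The function $p\circ F^{-1}$ is concave and nonnegative by (A2), so $p(b)\ge p(a)/2$. Also $M(b-a)\ge(1-u)/2\ge1/4$. Therefore
$$K:=\frac{2}{p(a)(b-a)}\quad\text{satisfies}\quad p(a)K\le8M. \tag{2}$$

Let $Z$ have density $f(a,\cdot)/p(a)$, and let $\nabla\varphi$ be the Brenier map from this density to $f(b,\cdot)/p(b)$. Define
$$U_0=(a,Z),\qquad U_1=(b,\nabla\varphi(Z)),\qquad \Delta=U_1-U_0,\qquad U_\lambda=U_0+\lambda\Delta .$$
If $d=1$, take $U_0=a$ and $U_1=b$. By (A4) and the log-concavity of $f$, the last $d-1$ coordinates of $U_\lambda$ have density at most
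$$\frac{f(a+\lambda(b-a),\cdot)}{p(a)^{1-\lambda}p(b)^\lambda}\le\frac{2f(a+\lambda(b-a),\cdot)}{p(a)}.$$
Let $\Lambda$ be uniform on $[0,1]$ and independent of $Z$. Integrating over $\lambda$ gives
$$\mathbb E\,g(U_\Lambda)\le K\,\mathbb E\,g(Y)\qquad\text{for all measurable }g\ge0. \tag{3}$$
In particular $K\ge1$. Put $D=\sqrt{KC_P(Y)}$. For locally Lipschitz $g$ with $\|\nabla g\|<\infty$, Cauchy–Schwarz and (3) give
$$\mathbb E\big|g(U_\Lambda)-\mathbb Eg(Y)\big|\le\sqrt{K\,\mathrm{Var}\,g(Y)}\le D\|\nabla g\|. \tag{4}$$

**The length of the transport.** Let $L=(\mathbb E|\Delta|^2)^{1/2}$. It is finite because both slices are log-concave. We claim that $L\le12D$.

The point $U_1$ is a subgradient at $U_0$ of the convex function $\tilde\varphi(s,z)=bs+\varphi(z)$. Consider the envelope $e(x)=\min_y\{\tilde\varphi(y)+|x-y|^2/2\}$. It is differentiable, $\nabla e(U_0+U_1)=U_1$, and $2\nabla e-\mathrm{Id}$ is 1-Lipschitz [Moreau, 1965]. Hence $\Psi(x)=e(2x)-|x|^2$ has a 2-Lipschitz gradient, and $\nabla\Psi(U_{1/2})=\Delta$. It follows that
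$$|\nabla\Psi(U_\lambda)-\Delta|\le|2\lambda-1|\,|\Delta|. \tag{5}$$
Thus $\frac{d}{d\lambda}\Psi(U_\lambda)\ge2\min(\lambda,1-\lambda)|\Delta|^2$. Multiply by $\min(\lambda,1-\lambda)$, integrate by parts over $[0,1]$, and take expectations. Since $\mathrm{sign}(\Lambda-\frac12)$ has mean zero, (4) yields
$$\frac{L^2}{6}\le\mathbb E\big[\mathrm{sign}(\Lambda-\tfrac12)\,\Psi(U_\Lambda)\big]\le D\|\nabla\Psi\|.$$

To bound the right side, let $g=|\nabla\Psi|$, which is 2-Lipschitz. By (5), $\mathbb Eg(U_\Lambda)\le\frac32L$. By (4), $\mathbb Eg(Y)\le\frac32L+2D$. Also $\mathrm{sd}(g(Y))\le2\sqrt{C_P(Y)}\le2D$. Hence $\|\nabla\Psi\|\le\frac32L+4D$. We conclude that $L^2\le9DL+24D^2$, which implies $L\le12D$.

**The average over the slice.** By (3), $v$ is almost surely differentiable at $U_\Lambda$. Integrating $\nabla v$ along the segment from $U_0$ to $U_\Lambda$ and using (3) again,
$$\mathbb E|v(U_0)-v(U_\Lambda)|\le\mathbb E\big[(1-\Lambda)\,|\Delta|\,|\nabla v(U_\Lambda)|\big]\le L\sqrt{K/3}\,\|\nabla v\|.$$
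Combining this with (4) gives
$$|\mathbb Ev(U_0)-\mathbb Ev(Y)|\le\Big(\tfrac{12}{\sqrt3}K+\sqrt K\Big)\sqrt{C_P(Y)}\,\|\nabla v\|\le8K\sqrt{C_P(Y)}\,\|\nabla v\|.$$
Multiply by $p(a)$ and apply (2). □

*Proof of Theorem 2.* First suppose $Y$ has a smooth positive density. Its marginal densities satisfy $p_i\le1/\sigma_i$ by (A2). Let $H_i$ be a smooth distribution function with compactly supported derivative, and let $b_i=\mathbb EH_i'(Y_i)\in[0,1/\sigma_i]$. Define
$$G(y)=\sum_i c_i\big(H_i(y_i)-b_iy_i\big).$$
Each partial derivative of $G$ has mean zero. By Lemma 2,
$$\big|\mathbb E[v\,\partial_iG]\big|=\left|c_i\int H_i'(a)\,p_i(a)\big(\mathbb E[v\mid Y_i=a]-\mathbb Ev\big)\,da\right|\le\frac{64|c_i|}{\sigma_i}\sqrt{C_P(Y)}\,\|\nabla v\|.$$
Put $s^2=C_P(Y)\sum_i c_i^2/\sigma_i^2$. The $H^{-1}$ inequality (A5) gives $\mathrm{sd}(G(Y))\le64s$. The Poincaré inequality gives $\mathrm{sd}(\sum_i c_ib_iY_i)\le s$. Thus $\mathrm{sd}(\sum_i c_iH_i(Y_i))\le65s$. Let $H_i$ tend to the indicator of $(a_i,\infty)$ and use bounded convergence.

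For general $Y$, add independent $\mathcal N(0,\epsilon^2I)$ noise. This increases each $\sigma_i$ and increases $C_P$ by at most $\epsilon^2$. No $Y_i$ has atoms, so the indicators converge almost surely as $\epsilon\to0$. □

Theorem 2 can be combined with the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture (A7). Applied to the standardized coordinates, it bounds the variance by $C\|R\|_{\rm op}\sum_i c_i^2$, where $R$ is the correlation matrix of $Y$ and $C$ is universal. In particular, the number of positive entries among $d$ uncorrelated, jointly log-concave variables has variance $O(d)$. Log-concavity matters here. Independent centered exponentials multiplied by one shared random sign are uncorrelated, but their count has variance of order $d^2$.

### 2.3 Estimation

The unknown Poincaré constant can now be eliminated. The following result does not use (A7).

**Theorem 3.** *Let $\gamma\in(0,1)$, let $Q$ be the witness, and put*
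$$h=1000\,\gamma^{-3/2}\sqrt{|Q|/T}.$$

*(a) If the law of $Y$ belongs to $\mathcal L$, then for any law of $X$,*
$$\mathbb P\big(|\mathrm{RSR}-\mathrm{RSP}|\le h\ \big|\ X\big)\ge1-\gamma .$$

*(b) If $X$ also has the same law as $Y$, then*
$$\mathbb EQ^2\le64\kappa^2\,C_P(Y)\sum_i\mathbb E\,w(X_i).$$
*Moreover, for any partition into independent subexperiments $P_1,\dots,P_m$,*
$$\mathbb EQ^2\le4(1+\kappa)^2\sum_{j=1}^m\mathbb E\Big(\sum_{i\in P_j}w(X_i)\Big)^2 .$$

*Proof.* Condition on $X$, which fixes $S$. By Lemma 1, the witness satisfies the hypothesis of Theorem 1 as a function of $Y$. With probability at least $1-2\gamma/3$,
$$C_P(Y_S)\le72\,|Q|/\gamma^2. \tag{6}$$
Almost surely, $T\cdot\mathrm{RSP}$ equals a constant plus $\sum_{i\in S}\mathrm{sign}(X_i)\mathbf 1\{Y_i>0\}$. Apply Theorem 2 to $Y_S$, and then Chebyshev's inequality. With probability at least $1-\gamma/3$,
$$|\mathrm{RSR}-\mathrm{RSP}|\le65\sqrt{\frac{3\,C_P(Y_S)}{\gamma T}}.$$
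Since $65\sqrt{216}<1000$, a union bound proves (a).

For (b), antisymmetry gives $\mathbb EQ=0$. The pair $(X,Y)$ has Poincaré constant $C_P(Y)$ by (A1), so the gradient bound in Lemma 1 gives the first inequality. For the second, the sums $\sum_{i\in P_j}k(X_i,Y_i)$ are independent with mean zero. Add their second moments and use the bound on $|k|$. □

To interpret (b), fix $t$ and $t_0$. If $\sum_i\mathbb Ew(X_i)=O_{\mathbb P}(T)$, then
$$h=O_{\mathbb P}\Big(\big(C_P(Y)/T\big)^{1/4}\Big).$$
If the sum over $j$ in the second inequality is $O_{\mathbb P}(\sum_j a_j^2)$, then $h=O_{\mathbb P}(\xi^{-1/4})$. Neither rate involves the number of hypotheses whose z-scores stay below $t_0$. These conditions affect only the width. Coverage holds without them.

The same argument controls sign errors. Let $\theta_i$ be the true effects. The validation signs are *valid* if $\mathbb P(\mathrm{sign}\,Y_i=s)\le1/2$ for each $s\in\{-1,1\}$ other than $\mathrm{sign}\,\theta_i$. For laws in $\mathcal L$, this holds whenever $\theta_i$ is the median of $Y_i$.

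Rank the rejections by decreasing $|X_i|$. Let $\mathrm{RSP}_r$ and $\mathrm{RSR}_r$ refer to the first $r$ rejections. Let $V_r$ be their Type S error proportion, the fraction with $\mathrm{sign}\,X_i\ne\mathrm{sign}\,\theta_i$.

**Corollary 1.** *Suppose the law of $Y$ belongs to $\mathcal L$ and the validation signs are valid. Put $h_r=hT\log_2(2T)/r$. Given $X$, with probability at least $1-\gamma$,*
$$|\mathrm{RSR}_r-\mathrm{RSP}_r|\le h_r\quad\text{and}\quad V_r\le2(1-\mathrm{RSP}_r+h_r)\qquad\text{for all }r\le T.$$

*Proof.* Condition on $X$ and center the agreement indicators. For each $j\le\log_2T$, divide the ranked list into consecutive blocks of length $2^j$. By Theorem 2, the squared block sums at each level have total expectation at most $65^2C_P(Y_S)T$. Every initial segment is a disjoint union of at most one block per level. The largest absolute partial sum therefore has $L^2$ norm at most $65\log_2(2T)\sqrt{C_P(Y_S)T}$. This is the Rademacher–Menshov argument. Markov's inequality and (6) give the first claim.

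A wrong proposed sign is confirmed with probability at most $1/2$. Hence $\mathrm{RSR}_r\le1-V_r/2$, as in Loper et al. [2022, Theorem 1]. □

An analyst may therefore report the longest list whose bound is below a target level. The Type S error proportion of that list exceeds the target with probability at most $\gamma$.

## 3 Limits of two replicates

In this section the replicates are identically distributed. We require only unconditional coverage, which makes the lower bounds stronger. We first check that some restriction on the law is necessary.

**Proposition 1.** *Suppose an interval $I(X,Y)$ covers the RSR with probability at least $1-\gamma$ under every law. Then under every law, with probability at least $1-5\gamma$, either $T=0$ or the length of $I$ is at least $|\mathrm{RSR}-\frac12|/2$.*

*Proof.* Given a law $P_0$, let $P=\frac12P_0+\frac12\mathcal N(0,I)$. When $T>0$, we have $\mathrm{RSR}_P=\frac12\mathrm{RSR}_{P_0}+\frac14$. Since $P\otimes P\ge\frac14P_0\otimes P_0$, the interval misses $\mathrm{RSR}_P$ with probability at most $4\gamma$ under $P_0$. It therefore contains both rates with probability at least $1-5\gamma$. □

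We next show that the fourth root in Theorem 3 is unavoidable. Let $\mathcal N_n$ be the set of laws $\mathcal N(\theta,\sigma^2I_n)$ with $|\theta|^2\le2n$ and $1\le\sigma^2\le3$. Under these laws $T$ is of order $n$, $C_P\le3$, and $\sum_i\mathbb Ew(X_i)\le5n$. Theorem 3 thus gives $h=O_{\mathbb P}(n^{-1/4})$ uniformly over $\mathcal N_n$.

**Theorem 4.** *Fix $t>0$ and $\gamma<1/2$. Let $I_n(X,Y)$ be intervals that cover the RSR with probability at least $1-\gamma$ under every law in $\mathcal G$. For every sequence $\ell_n=o(n^{-1/4})$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_n}\mathbb P_P\big(\mathrm{length}(I_n)\ge\ell_n\big)\ge1-2\gamma .$$

The construction draws the batch effect from a high-dimensional ball. Its length is nearly constant, so the replicates look alike. The chance alignment between the two batch effects is then mistaken for signal.

*Proof.* Choose integers $d=d_n$ with $d/\sqrt n\to\infty$, $d/n\to0$ and $\ell_n\sqrt d\to0$. Let $W$ and $W'$ be independent and uniform on the unit ball of $\mathbb R^d$. Put $\rho=W\cdot W'$ and $\eta=2-|W|^2-|W'|^2$. Then
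$$\mathbb E\eta=\frac4{d+2},\qquad\mathbb E\rho^2\le\frac1d,\qquad\sqrt d\,\rho\Rightarrow\mathcal N(0,1).$$
Below, $C$ denotes constants depending only on $t$.

**Two experiments.** In the *dependent experiment*, let $\theta,\varepsilon,\varepsilon'\in\mathbb R^n$ and $A\in\mathbb R^{n\times d}$ have independent standard normal entries. Set
$$X=\theta+AW+\varepsilon,\qquad Y=\theta+AW'+\varepsilon'.$$
Given $(\theta,A)$, these are independent draws from one law in $\mathcal G$.

In the *independent experiment*, draw $\theta\sim\mathcal N(0,(1+\rho)I_n)$. Then draw $X$ and $Y$ independently from $\mathcal N(\theta,(2-\rho)I_n)$. Given $(\theta,\rho)$, this law is also in $\mathcal G$. It lies in $\mathcal N_n$ with probability tending to one.

In both experiments, given $(W,W')$, the pairs $(X_i,Y_i)$ are independent centered normal vectors. Their covariance matrices are, respectively,
$$\begin{pmatrix}2+|W|^2&1+\rho\\1+\rho&2+|W'|^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3&1+\rho\\1+\rho&3\end{pmatrix}.$$
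Both matrices have eigenvalues in $[1,5]$, and their entries differ by at most $\eta$. The conditional Kullback–Leibler divergence is therefore at most $Cn\eta^2$. By Pinsker's inequality, the two laws of $(X,Y)$ are within total variation distance $C\sqrt n\,\mathbb E\eta$, which tends to zero.

**Their RSR values.** For a centered normal pair with variances $a,b$ and covariance $c$, let
$$g(a,b,c)=\mathbb P\big(X_1Y_1>0\ \big|\ |X_1|\ge t\big)=\mathbb E\left[\Phi\left(\frac{c|X_1|}{\sqrt{a(ab-c^2)}}\right)\ \middle|\ |X_1|\ge t\right].$$
This function is smooth on positive definite matrices. Put $g_0=g(3,3,1)$ and $g_1=\partial_cg(3,3,1)$. The formula shows that $g_1>0$.

In either experiment, let $g_*$ be the value of $g$ at the conditional covariance matrix. Taylor's theorem gives $|g_*-g_0-g_1\rho|\le C(\eta+\rho^2)$. Given $(W,W')$, the count $T$ is binomial with success probability bounded away from zero. Given $T$ as well, the number of agreements is binomial with parameters $T$ and $g_*$. Hence $\mathbb E|\mathrm{RSP}-g_*|\le Cn^{-1/2}$, and in both experiments
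$$\mathbb E|\mathrm{RSP}-g_0-g_1\rho|\le C(n^{-1/2}+d^{-1})=o(d^{-1/2}). \tag{7}$$

In the independent experiment, $\mathrm{RSR}=\mathbb E[\mathrm{RSP}\mid\theta,\rho,X]$. Jensen's inequality and (7) give
$$\mathbb E|\mathrm{RSR}-g_0-g_1\rho|=o(d^{-1/2}).$$
In the dependent experiment, $\mathrm{RSR}=\mathbb E[\mathrm{RSP}\mid\theta,A,X]$. Here $\mathbb E[\rho\mid\theta,A,X]=0$, because $W'$ has mean zero and is independent of $(\theta,A,W,X)$. Thus
$$\mathbb E|\mathrm{RSR}-g_0|=o(d^{-1/2}).$$

**The length of the interval.** Choose $r_n=o(d^{-1/2})$ such that both errors are $o(r_n)$. By coverage in the dependent experiment, $I_n$ comes within $r_n$ of $g_0$ with probability at least $1-\gamma-o(1)$. This event depends only on the data, so the same holds in the independent experiment. There, $I_n$ also comes within $r_n$ of $g_0+g_1\rho$ with probability at least $1-\gamma-o(1)$.

In the independent experiment, the length is therefore at least $g_1|\rho|-2r_n$ with probability at least $1-2\gamma-o(1)$. This quantity exceeds $\ell_n$ with probability tending to one. Up to an event of vanishing probability, the independent experiment is a mixture over $\mathcal N_n$, so the bound holds for the supremum. □

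The conclusion extends to subexperiments of any size. Apply the theorem in dimension $m$ and repeat each coordinate equally often. This preserves membership in $\mathcal G$, the RSR, and the information in the data, so the lower bound becomes $m^{-1/4}$. For intervals valid over $\mathcal L$ and $t>\sqrt3$, we may also append any number of independent coordinates uniform on $[-\sqrt3,\sqrt3]$. These are never rejected, so the bound persists when discoveries are rare.

The proof also shows that checking independence cannot justify the Hoeffding interval. In the dependent experiment, $\mathrm{RSP}-\mathrm{RSR}$ is of order $d^{-1/2}$, so intervals of width $O(n^{-1/2})$ around the RSP have coverage tending to zero. Yet no test based on two replicates can asymptotically distinguish this experiment from the independent one.

## 4 A third replicate

With three replicates, the alignment of one pair can be compared with that of another. This removes the obstruction throughout the class $\mathcal G$ used in Theorem 4.

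**Theorem 5.** *Let $X,Y,Z$ be independent draws from a law in $\mathcal G$. Let $\mathrm{RSP}'$ be computed with $Z$ in place of $Y$, and let $Q_3=X\cdot(Y-Z)$. There is a universal constant $C$ such that, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$|\mathrm{RSR}-\mathrm{RSP}|\le C\gamma^{-4}\left(|\mathrm{RSP}-\mathrm{RSP}'|+\frac{|Q_3|}{T}\right).$$
*For fixed $t$ and $\gamma$, if $\mathbb E|X|^2=O(n)$ and $n/T=O_{\mathbb P}(1)$, the right side is $O_{\mathbb P}\big((C_P(Y)/n)^{1/2}\big)$.*

This theorem uses the dimension-free constant $\psi\ge1$ in (A7). With the earlier bound of Klartag [2023], the same proof gives $C\log(n+1)$ in place of $C$.

*Proof.* Write $Y=B+\varepsilon$. Its covariance is $\Sigma=\Sigma^B+\Gamma$, and both summands have Frobenius norm at most $\|\Sigma\|_F$.

**Linear approximation.** We claim that for any measurable $f_i:\mathbb R\to[0,1]$ there is a vector $a$ with
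$$\mathrm{sd}\Big(\sum_if_i(Y_i)-a\cdot Y\Big)\le3\psi\|\Sigma\|_F. \tag{8}$$
Let $g_i(b)=\mathbb Ef_i(b+\varepsilon_i)$. Since $\Gamma_{ii}\ge1$, we have $|g_i''|\le1$. Put $a_i=\mathbb Eg_i'(B_i)$ and $e_i=g_i'(B_i)-a_i$. The variable in (8) is the sum of
$$R_1=\sum_i\big(f_i(Y_i)-g_i(B_i)-g_i'(B_i)\varepsilon_i\big),\qquad R_2=e\cdot\varepsilon,\qquad R_3=\sum_i\big(g_i(B_i)-a_iB_i\big).$$

Given $B$, each summand of $R_1$ has variance at most one and no Hermite component of degree zero or one. By Mehler's formula, summands $i$ and $j$ have covariance at most $\mathrm{Corr}(\varepsilon_i,\varepsilon_j)^2\le\Gamma_{ij}^2$. Thus $\mathbb ER_1^2\le\|\Sigma\|_F^2$.

For a positive semidefinite matrix $J$, apply (A7) to each coordinate of $J^{1/2}e$ and sum:
$$\mathbb E\,e^\top Je\le\psi\sum_{i,j}J_{ij}\Sigma^B_{ij}\,\mathbb E\big[g_i''(B_i)g_j''(B_j)\big]\le\psi\|J\|_F\|\Sigma\|_F.$$
It follows that $\mathbb ER_2^2=\mathbb E\,e^\top\Gamma e\le\psi\|\Sigma\|_F^2$. The gradient of $R_3$ is $e$, so (A7) also gives $\mathrm{Var}\,R_3\le\psi\,\mathbb E\,e^\top\Sigma^Be\le\psi^2\|\Sigma\|_F^2$. This proves (8).

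**Coverage.** Given $X$, apply (8) with $f_i(y)=\mathbf 1\{|X_i|\ge t,\ X_iy>0\}$, and put $s^2=a^\top\Sigma a$. Each of the following inequalities fails with probability at most $\gamma/4$:
$$\begin{aligned}
T|\mathrm{RSP}-\mathrm{RSR}|&\le2\gamma^{-1/2}\big(s+3\psi\|\Sigma\|_F\big),\\
|a\cdot(Y-Z)|&\le T|\mathrm{RSP}-\mathrm{RSP}'|+9\psi\gamma^{-1/2}\|\Sigma\|_F,\\
s&\le6\gamma^{-1}|a\cdot(Y-Z)|,\\
\|\Sigma\|_F&\le C'\gamma^{-2}|Q_3|.
\end{aligned}$$
The first two follow from (8) and Chebyshev's inequality. The third follows from the density bound in (A2), because given $X$ the variable $a\cdot(Y-Z)$ is log-concave with variance $2s^2$. The fourth follows from (A6), with $C'$ universal. Indeed, $Q_3$ is a quadratic polynomial in the log-concave vector $(X,Y,Z)$, and
$$\mathbb EQ_3^2=2\,\mathbb E\,X^\top\Sigma X\ge2\|\Sigma\|_F^2.$$
Combining the four inequalities proves coverage.

**Width.** Theorem 2 gives $\mathbb E[(\mathrm{RSP}-\mathrm{RSP}')^2\mid X]\le2\cdot65^2C_P(Y)/T$. Since $\|\Sigma\|_{\rm op}\le C_P(Y)$, we also have $\mathbb EQ_3^2\le2C_P(Y)\,\mathbb E|X|^2$. □

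## 5 Discussion

Under log-concavity, weak dependence does not have to be assumed in order to assess reproducibility. Two replicates provide an upper confidence bound on it, which yields intervals for the RSR and control of Type S errors. Not knowing the dependence changes the optimal width from $m^{-1/2}$ to $m^{-1/4}$. In the setting of Section 4, a third replicate recovers the original exponent.

The results have several limitations. The constant in Theorem 3 is explicit, but it is far too large to give useful intervals for present-day screens, and we have not optimized the dependence on $\gamma$. Theorem 5 requires Gaussian sampling noise, and it attains its rate only when a fixed fraction of hypotheses is rejected. We do not know whether either restriction is necessary.

Log-concavity also excludes sudden failures. Appendix B accommodates failures that affect subexperiments independently, while Proposition 1 shows that failures of a whole replicate cannot be accommodated. Finally, a bias common to all replicates is invisible to any comparison between them. The step from reproducibility to correct signs still depends on validity.

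## A Results used in the proofs

**(A1) Basic properties.** Affine images, products and convolutions of log-concave laws are log-concave, and their Poincaré constants are finite. For independent vectors, $C_P(X,Y)=\max\{C_P(X),C_P(Y)\}$ and $C_P(X+Y)\le C_P(X)+C_P(Y)$. By truncation, compactly supported functions suffice in Definition 3. For a smooth positive density, the inequality extends to locally Lipschitz functions by mollification.

**(A2) One dimension.** Let a log-concave variable $Y$ have density $p$, distribution function $F$ and standard deviation $\sigma$, and let $M=\sup p$. Then $M\le1/\sigma$, and $\mathbb P(|Y-\mathbb EY|>\ell\sigma)\le e^{1-\ell}$ for $\ell>0$ [Lovász and Vempala, 2007, Section 5].

The function $p\circ F^{-1}$ is concave on $(0,1)$, and half-lines minimize boundary measure [Bobkov, 1996]. Consequently, every Borel set $A$ of probability $u$ satisfies
$$\liminf_{\epsilon\downarrow0}\frac{\mathbb P(Y\in A^\epsilon)-u}{\epsilon}\ge M\min(u,1-u).$$

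**(A3) Localization and Cheeger's inequality.** Let $\mu$ have a smooth positive log-concave density on $\mathbb R^n$, and let $f$ be bounded and measurable with $\int f\,d\mu=0$. Then $\mu$ is a mixture of log-concave probability measures $\nu$, each supported on a line, with $\int f\,d\nu=0$ for almost every $\nu$. Point masses are allowed as components [Klartag, 2017, Theorem 1.2]. The case $n=1$ is trivial.

The Cheeger constant of a random vector is the largest $c$ for which the display in (A2) holds for all Borel sets with $c$ in place of $M$. It satisfies $C_P\le4/c^2$ [Bobkov and Houdré, 1997].

**(A4) Optimal transport.** For probability densities $\rho_0,\rho_1$ with finite second moments, there is a closed convex function $\varphi$ whose gradient maps $\rho_0$ to $\rho_1$ [Brenier, 1991]. For $\lambda\in[0,1]$, the image of $\rho_0$ under $(1-\lambda)\mathrm{Id}+\lambda\nabla\varphi$ has a density $\rho_\lambda$. For $\rho_0$-almost every $z$,
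$$\rho_\lambda\big((1-\lambda)z+\lambda\nabla\varphi(z)\big)\le\rho_0(z)^{1-\lambda}\rho_1(\nabla\varphi(z))^\lambda .$$
This is the change-of-variables formula of McCann [1997], combined with $\det((1-\lambda)I+\lambda H)\ge(\det H)^\lambda$ for positive semidefinite $H$.

**(A5) The $H^{-1}$ inequality.** Let $Y$ have a log-concave density. Let $G$ be locally Lipschitz, with $G$ and all $\partial_iG$ square integrable and $\mathbb E\,\partial_iG(Y)=0$. Then
$$\mathrm{Var}\,G(Y)\le\sum_i\ \sup_{\|\nabla v\|\le1}\big(\mathbb E[v(Y)\,\partial_iG(Y)]\big)^2,$$
where $v$ ranges over square-integrable locally Lipschitz functions. This is Proposition 10 of Barthe and Klartag [2019], which extends Klartag [2009].

**(A6) Polynomial anti-concentration.** If $Y$ is log-concave and $q$ has degree at most two, then
$$\mathbb P\big(|q(Y)|<\eta\,(\mathbb Eq(Y)^2)^{1/2}\big)\le C\sqrt\eta$$
for all $\eta>0$, with $C$ universal [Carbery and Wright, 2001, Theorem 8].

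**(A7) The KLS inequality.** There is a universal $\psi$ such that every log-concave $B$ with covariance $\Sigma^B$ satisfies
$$\mathrm{Var}\,f(B)\le\psi\,\mathbb E\big[\nabla f(B)^\top\Sigma^B\nabla f(B)\big]$$
for all continuously differentiable $f$. See the preprints of Bizeul et al. [2026] and Balasubramanian and Kasiviswanathan [2026]. The latter also describes concurrent work of Song and Zhang. Klartag [2023] proved the inequality with $\psi=O(\log n)$.

## B Relaxing the assumptions

### Unknown variances

**Corollary 2.** *Let $X$ and $Y$ be independent draws from any log-concave law, and put $\ell=\log(en/\gamma)$. With probability at least $1-3\gamma$,*
$$|\mathrm{RSR}-\mathrm{RSP}|\le\frac{2\ell h}{t}+\frac\gamma n .$$

*Proof.* Let $\mu_i$ and $\sigma_i$ be the marginal means and standard deviations, and put $\tau=t/(2\ell)$. Apply the proof of Theorem 3(a) to the set $\{i\in S:\sigma_i\ge\tau\}$. With probability at least $1-\gamma$, these coordinates contribute at most $h/\tau$ to the error.

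By (A2), with probability at least $1-2\gamma$, every $X_i$ and $Y_i$ lies within $\ell\sigma_i$ of $\mu_i$. On this event, take $i\in S$ with $\sigma_i<\tau$. Then $\mu_i$ has the sign of $X_i$, and $|\mu_i|>t/2>\ell\sigma_i$. The agreement indicator for $i$ therefore equals one, and its expectation given $X$ is at least $1-\gamma/n$. These coordinates contribute at most $\gamma/n$ in total. □

### Independent failures of subexperiments

**Corollary 3.** *Let $P_1,\dots,P_m$ be a known partition. Let $H=(H_1,\dots,H_m)$ be independent latent variables with arbitrary laws, and let $(H,Y)$ be independent of $X$. Suppose the law of $Y$ given $H$ belongs to $\mathcal L$. Suppose also that for $i\in P_j$, the law of $Y_i$ given $H$ depends only on $H_j$. Given $X$, with probability at least $1-2\gamma$,*
$$|\mathrm{RSR}-\mathrm{RSP}|\le h+\sqrt{\frac{\log(2/\gamma)}{2\xi}} .$$

*Proof.* Theorem 3(a), applied given $H$, bounds $|\mathrm{RSP}-\mathbb E[\mathrm{RSP}\mid X,H]|$ by $h$ with probability at least $1-\gamma$. Given $X$, the quantity $T\,\mathbb E[\mathrm{RSP}\mid X,H]$ is a sum of independent variables with ranges $[0,a_j]$, and its mean is $T\cdot\mathrm{RSR}$. Apply Hoeffding's inequality and a union bound. □

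This corollary covers the semi-synthetic model of Loper et al. [2022], in which each drug has a random noise scale and may lose its potency. It continues to apply when any independent log-concave batch effect, shared across drugs, is added to that model.
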